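# Visible Border in Proportional Symbol Maps with $s$ Disk Sizes: The Approximation Threshold Is $2s$ Unless P = NP

Claude

*Autonomous unpublished manuscript*

A proportional symbol map displays located data by opaque disks whose sizes encode the data values. The max-total problem asks for an order in which to stack the disks so that the total length of visible border is as large as possible. We determine the approximability of this problem for every fixed finite set of rational radii. With $s$ radii, a factor of $2s$ is achievable in polynomial time, and achieving any smaller constant factor is NP-hard. In particular, the problem is NP-hard for congruent disks, where the best possible factor is 2 unless P = NP. The same threshold holds for physically realizable drawings, in which disks may be interleaved. The lower bound uses only coordinates with polynomially bounded numerators and denominators.

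*Keywords*: computational geometry; symbol maps; approximation algorithms; hardness of approximation

## 1. Introduction

A proportional symbol map represents a quantity measured at each of several locations by an opaque disk of corresponding size. Readers estimate the size of a disk from its border, so when disks overlap the mapmaker should keep as much border in view as possible. The usual method is to choose a top-to-bottom order, which gives a *stacking drawing*. Maximizing the total visible border is the *max-total* problem. Cartographers often group the data into a few classes with one symbol size per class, a practice called range grading (Dent 1999). This makes the number $s$ of distinct radii a natural parameter.

Cabello et al. (2010) show that max-total is NP-hard for the larger class of *physically realizable* drawings, and they leave its complexity for stacking drawings open. That question motivates the work of Kunigami et al. (2014), who develop integer programming models and cutting planes and solve real instances to optimality. For congruent disks, Nivasch et al. (2014) bound the value of the optimum, but they do not settle the complexity of computing it. Boodaghians and Vetta (2015) prove NP-hardness of a related discrete problem, in which every disk carries one marked border point. We know of no published hardness result for max-total stacking drawings.

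We show (i) that for every fixed set of $s$ rational radii, approximating max-total within any constant below $2s$ is NP-hard; (ii) that the factor $2s$ can be attained; and (iii) that both statements hold for both kinds of drawing. The main contribution is (i). The algorithm in (ii) adapts to semicircles two known facts about lines, due to Rose (1958) and to Boodaghians and Vetta (2015).

We state the theorem in §2 and give the algorithm in §3. The lower bound has three stages: a hard selection problem (§4), its encoding by parabolas (§5), and the passage to disks and border lengths (§6). We conclude in §7. All proofs are in the supplement that follows the references.

## 2. Problem Description and Main Result

Let $S$ be a set of $n$ distinct open disks with rational centers and radii. A stacking drawing is given by a linear order on $S$. A physically realizable drawing is given by a linear order, for each face of the arrangement, on the disks containing that face, such that any two disks are ordered in the same way in all their common faces. In either case, a point on the border of a disk $D$ is *visible* if $D$ is above every disk containing that point.

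Let $\mathrm{OPT}_{\rm st}$ and $\mathrm{OPT}_{\rm ph}$ be the largest total visible lengths over the two kinds of drawing. Clearly $\mathrm{OPT}_{\rm st}\le \mathrm{OPT}_{\rm ph}$.

**Theorem 1.**

(a) *There is a polynomial-time algorithm that, given disks with at most $s$ distinct radii, returns a stacking drawing with visible length at least $\mathrm{OPT}_{\rm ph}/(2s)$.*

(b) *Fix any set of $s$ positive rational radii and any $\varepsilon\in(0,1)$. Given disks with radii in this set and a rational $B>0$, it is NP-hard to distinguish between*
$$\mathrm{OPT}_{\rm st}\ge(2s-\varepsilon)B\qquad\text{and}\qquad \mathrm{OPT}_{\rm ph}<B.$$
*This holds even if the center coordinates have numerators and denominators bounded by a polynomial in $n$.*

Suppose P $\ne$ NP. Then every upper bound on the optimum that is computable in polynomial time has worst-case ratio at least $2s$. This applies, for example, to the linear relaxation of the ordering model of Kunigami et al. (2014), strengthened by any family of cuts separable in polynomial time. Letting $s$ grow also excludes a constant factor for unrestricted radii.

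We use the following terms throughout:

- A *flag* is a pair $a=(p_a,R_a)$, where $R_a$ is an open region and $p_a$ is a point of its boundary. Flags on disks are essentially the oriented discs of Boodaghians and Vetta (2015).
- Flags $a$ and $b$ *conflict* if $p_a\in R_b$ and $p_b\in R_a$.
- A set of flags is *independent* if no two of its members conflict.
- A set of flags is *stackable* if it can be listed so that each point lies outside the closures of all earlier regions.

If two flags on disks conflict, no drawing of either kind shows both points, since each disk would have to be above the other. We write $[N]=\{1,\dots,N\}$.

## 3. An Approximation Algorithm

Cut every border at its intersections with other borders and at its leftmost and rightmost points. In any drawing, each of the resulting $O(n^2)$ open arcs is entirely visible or entirely hidden. Represent each arc by a flag consisting of its disk and one of its points, weighted by the length of the arc.

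A *class* consists of the flags on the upper halves of the disks of one radius, or of those on their lower halves. There are at most $2s$ classes.

**Proposition 1.** *Within a class, write $a\prec b$ if $a$ and $b$ conflict and $p_a$ is strictly to the left of $p_b$. Then $\prec$ is a strict partial order whose antichains are exactly the independent sets.*

**Proposition 2.** *Given an independent subset of a class, one can find in polynomial time a stacking drawing in which all its arcs are visible.*

The algorithm computes a maximum-weight antichain in each class and displays the heaviest one. The rest of the paper shows that, in the worst case, no efficient algorithm does better by combining classes.

## 4. A Hard Selection Problem

A *selection system* has a set $[N]$ of *slots* and $G$ *groups*. Each group is a sequence of $q$ *options* $E_1,\dots,E_q$. Each option is a list of $d$ slots, with repetitions allowed.

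For $g:[N]\to[0,1]$, let $\bar g$ be the average of $g$ over all slots, and let $g(E)$ be its average over the list $E$. Define $\operatorname{val}(g)$ as the average, over all groups, of $\max_o g(E_o)$. We call the system

- *$\varepsilon$-good* if some set of at most $\varepsilon N$ slots contains an entire option of every group;
- *$\varepsilon$-bad* if $\operatorname{val}(g)\le\bar g+\varepsilon$ for every $g:[N]\to[0,1]$.

**Proposition 3.** *For every fixed $\varepsilon\in(0,1/2)$, there is a $q$ for which it is NP-hard to distinguish $\varepsilon$-good systems from $\varepsilon$-bad systems.*

We will represent the options of a group by mutually conflicting sets of flags from one class. Because conflicts in a class are transitive from left to right, these sets cannot be interleaved. We therefore call a system *ordered* if, in every group, all slots of $E_o$ are smaller than all slots of $E_{o+1}$, for each $o<q$. Placing copies of the groups at many different scales makes a system ordered while preserving the gap.

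**Proposition 4.** *Proposition 3 remains true for ordered systems.*

## 5. Encoding a Selection System by Parabolas

Fix the $s$ radii. After scaling the plane by a rational factor, we may assume that their reciprocals, the *curvatures*, are positive integers. In particular, all radii are at most 1.

Put $k=2s$. List all pairs of a sign $\sigma\in\{1,-1\}$ and a curvature $\kappa$ as $(\sigma_1,\kappa_1),\dots,(\sigma_k,\kappa_k)$, in order of nonincreasing curvature. Then
$$\kappa_i-\sigma_i\sigma_j\kappa_j>0\qquad\text{for } i<j. \tag{1}$$

A *parabolic flag of type $j$* has weight $1/\kappa_j$ and region $R_a=\{h_a<0\}$, where
$$h_a(x,y)=\sigma_jy+\tfrac12\kappa_jx^2+\beta_ax+\gamma_a .$$
Inequality (1) says that when a parabola of type $i$ is tangent to one of a later type $j$, the latter stays outside the region of the former. We can therefore line up many copies of a configuration of earlier types along a parabola of type $j$, one copy per slot. Choosing a flag of type $j$ at a slot then excludes flags of the copy placed there.

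In a good system, each type needs only a few slots, and all $k$ types can nearly attain their full weight together. In a bad system, each type gains only about as much as it takes from the others.

Call a rational number *tame* if its numerator and denominator are bounded by a polynomial in the size of the selection system. The polynomial may depend on the fixed radii and on $\varepsilon$.

**Proposition 5.** *From an ordered selection system one can construct in polynomial time a set $F$ of parabolic flags with tame coefficients and coordinates such that, with $W=GdN^{k-1}$:*

(i) *if the system is $\varepsilon$-good, then $F$ has a stackable subset of weight at least $k(1-\varepsilon)^kW$;*

(ii) *if the system is $\varepsilon$-bad, then every independent subset of $F$ has weight at most $(1+k\varepsilon)W$.*

## 6. From Parabolas to Visible Border

Flattening the configuration allows us to replace the parabolas by circles of the prescribed radii.

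**Proposition 6.** *For $F$ as in Proposition 5, one can compute in polynomial time a tame $\mu>0$ and, for each $a\in F$, a disk $D_a$ with a border point $\hat p_a$, as follows. The center of $D_a$ and the point $\hat p_a$ are tame, and the radius of $D_a$ equals the weight of $a$. Whenever $h_a(p_b)\neq0$, the point $\hat p_b$ is at distance at least $\mu$ from the border of $D_a$, and it lies in $D_a$ if and only if $h_a(p_b)<0$.*

One obstacle remains. Max-total rewards the whole border of $D_a$, whereas we control only a very short arc around $\hat p_a$. We replace $D_a$ by a cluster of translates that can show significant length only near that point, no matter how it is stacked.

Given an ordering of a finite point set $Q$, let $A(v)$ be the set of unit vectors $u$ such that $\langle v-v',u\rangle>0$ for every $v'$ preceding $v$. It is the whole circle for the first point, and an open arc, possibly empty, for every other point. Nivasch et al. (2014) observe that these arcs describe the visible border of congruent disks in the limit where their centers are contracted together. For sets of directions, $|\cdot|$ denotes angular measure.

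**Proposition 7.** *Let $\tau$ and $\rho$ be reciprocals of positive integers, and let $J$ be the set of unit vectors within angle $\tau$ of $(0,1)$. In time polynomial in $1/\tau$ and $1/\rho$ one can construct a set $Q$ of rational points, of diameter less than 2 and within distance 2 of the origin, such that*
$$\Lambda:=\max_{\text{orderings}}\ \sum_{v\in Q}|A(v)\cap J|\ \ge\ 1,$$
*while every ordering satisfies*
$$\sum_{v\in Q}|A(v)\setminus J|\le\rho\Lambda .$$
*The coordinates have numerators and denominators polynomial in $1/\tau$ and $1/\rho$.*

**Proposition 8.** *Let $1/\varepsilon$ be a fixed positive integer and let $F$ be as in Proposition 5. Let $w_{\rm st}$ and $w_{\rm ind}$ be the largest weights of a stackable and of an independent subset of $F$. One can construct in polynomial time a set of distinct disks, with the prescribed radii and tame centers, such that for some $\Lambda\ge1$,*
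$$\Lambda w_{\rm st}\le\mathrm{OPT}_{\rm st}\le\mathrm{OPT}_{\rm ph}\le\Lambda(w_{\rm ind}+\varepsilon).$$
*A rational $\Lambda'\in[\Lambda,(1+2\varepsilon)\Lambda]$ can also be computed in polynomial time.*

Propositions 4, 5, and 8 together give Theorem 1(b).

## 7. Conclusions

For every fixed set of $s$ rational radii, the approximation threshold of max-total is $2s$ unless P = NP, for both stacking and physically realizable drawings. Our hard instances contain many disks with almost coincident centers. They do not address maps in which each point lies in a bounded number of disks, and they are consistent with the success of integer programming on real data. It would be interesting to determine the best ratio as a function of $n$ when the radii are unrestricted.

---

# Supplement: Proofs

## A.1. Introduction

We use two published results.

**Antichains.** A maximum-weight antichain of a partial order with nonnegative rational weights can be found in polynomial time (see Grötschel et al. 1988).

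**Label Cover.** For every $\delta>0$ there is a $q$ for which the following problem is NP-hard (Arora et al. 1998, Raz 1998; see Feige 1998 for regularity). The input is a bipartite graph with sides $U$ and $V$, in which vertices on the same side have equal degrees, and a map $\pi_{uv}:[q]\to[q]$ for each edge $uv$. A labeling $\varphi:U\cup V\to[q]$ satisfies $uv$ if $\pi_{uv}(\varphi(u))=\varphi(v)$. The task is to distinguish instances in which some labeling satisfies all edges from instances in which every labeling satisfies at most a $\delta$ fraction.

We also need a remark on precision. A fixed rational expression in boundedly many tame numbers is tame. If it is nonzero, its absolute value therefore lies between an inverse polynomial and a polynomial. In the proofs of Propositions 5 and 6 we make a bounded number of choices of a "large" or "small" parameter. Each choice enforces polynomially many strict inequalities between polynomials of bounded degree in that parameter, with tame coefficients. Hence each parameter can be taken tame and can be found in polynomial time.

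## A.2. The Approximation Algorithm

By scaling and reflection, it suffices to treat the class of upper halves of unit disks. For a flag $a$, let $x_a$ be the abscissa of $p_a$, let $t_a$ be the abscissa of the center of its disk, and let $I_a=(t_a-1,t_a+1)$. Let $f_a$ be the function whose graph over $I_a$ is the upper semicircle, with $f_a=-\infty$ outside $I_a$. These functions are translates of one concave function, so
$$t_a\le t_b\quad\Longrightarrow\quad f_b-f_a\text{ is nondecreasing on } I_a\cap I_b. \tag{2}$$
Write $a\to b$ if $f_b(x_a)>f_a(x_a)$. Note that $p_a\in R_b$ implies $a\to b$.

**Proof of Proposition 1.** We first show that $a$ and $b$ conflict if and only if $a\to b\to a$. One direction was just noted. If $a\to b\to a$, the two open upper semicircles meet at a point $z$ whose abscissa is strictly between $x_a$ and $x_b$. The other intersection of the two circles is the reflection of $z$ in the midpoint of their centers, and it lies on both lower semicircles. The arc from $z$ to $p_a$ thus enters $R_b$ at $z$ and never leaves it. Hence $p_a\in R_b$, and symmetrically $p_b\in R_a$.

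In particular, conflicting flags have different abscissas, so only transitivity remains. Let $a\prec b\prec c$. By (2), $t_a>t_b>t_c$. Together with $x_a<x_b<x_c$, this places all three abscissas in all three intervals. The function $f_a-f_b$ is nondecreasing and is positive at $x_b$, so $f_a(x_c)>f_b(x_c)>f_c(x_c)$. Likewise $f_c(x_a)>f_b(x_a)>f_a(x_a)$. Therefore $a\prec c$. □

**Proof of Proposition 2.** We claim that $\to$ is acyclic on an independent set. Otherwise, take a shortest cycle $C$. It has length at least three and has no chords. Thus, for consecutive members $a\to b$,
$$f_e(x_a)\le f_a(x_a)<f_b(x_a)\qquad\text{for all } e\in C\setminus\{b\}. \tag{3}$$
In particular, the function of every member of $C$ is the unique highest one at some abscissa.

Consider a member of $C$ with smallest $t$ and its two neighbors on $C$. Among these three we find consecutive members $a\to b$ and a third member $e$ with $t_e$ weakly between $t_a$ and $t_b$. By reflection, assume $t_a\le t_e\le t_b$. Then $x_a\in I_a\cap I_b\subseteq I_e$.

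Let $x\in I_e$. If $x\le x_a$, then $x\in I_a$, and (2) and (3) give $f_e(x)\le f_a(x)$. If $x\ge x_a$, then $x\in I_b$, and they give $f_e(x)<f_b(x)$. So $f_e$ is never the unique highest function, a contradiction.

Now list the flags so that $a$ precedes $b$ whenever $a\to b$. Stack the disks from the top in order of their first appearance in the list, and put the disks that do not appear at the bottom. If $p_a$ lies in a listed disk $D$, then $a$ precedes every listed flag of $D$, so its own disk is above $D$. Hence all the listed points are visible. □

**Proof of Theorem 1(a).** Choose the representative points to be rational, using the rational parametrization of the circle. Round the arc lengths down to rationals, with total error at most the smallest radius $r_{\min}$.

The visible flags of an optimal physically realizable drawing are independent. Hence some class has an antichain of rounded weight at least $\mathrm{OPT}_{\rm ph}/(2s)-r_{\min}$. By Propositions 1 and 2, we can find and display such an antichain. The resulting drawing also shows the whole border of its top disk, at least half of which is outside the chosen class. This adds at least $\pi r_{\min}$, which covers the rounding error. □

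## A.3. The Selection Problem

**Proof of Proposition 3.** We use the product sets from the reduction of Feige (1998) for maximum coverage. Let $M=\lceil1/\varepsilon\rceil$, and take a Label Cover instance with $\delta=\varepsilon^3/(8M)$. The slots are the pairs $(v,\omega)\in V\times[M]^q$. There is one group for each $u\in U$. Its option $o$ lists all $(v,\omega)$ such that $uv$ is an edge and $\omega_{\pi_{uv}(o)}=1$. All options have the same length.

If $\varphi$ satisfies all edges, the set $\{(v,\omega):\omega_{\varphi(v)}=1\}$ has density $1/M$ and contains option $\varphi(u)$ of each group $u$. The system is then $\varepsilon$-good.

Suppose instead that every labeling satisfies at most a $\delta$ fraction of the edges, and fix $g$. Let $g_v$ be the mean of $g(v,\cdot)$, and let $g_{v,b}$ be its mean conditioned on $\omega_b=1$. Under the uniform distribution on $[M]^q$, the functions $M\cdot\mathbf 1[\omega_b=1]-1$, for $b\in[q]$, are orthogonal and have squared norm $M-1$. Their inner products with $g(v,\cdot)$ are $g_{v,b}-g_v$. Bessel's inequality gives $\sum_b(g_{v,b}-g_v)^2\le M$. So the set
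$$L_v=\{b:g_{v,b}>g_v+\varepsilon/2\}$$
has at most $4M/\varepsilon^2$ elements.

Label each $u$ by its best option $o(u)$. Label each $v$ by a uniformly random element of $L_v$, or arbitrarily if $L_v$ is empty. The expected fraction of satisfied edges is at most $\delta$. Hence the fraction of edges with $\pi_{uv}(o(u))\in L_v$ is at most $4M\delta/\varepsilon^2=\varepsilon/2$. By regularity,
$$\operatorname{val}(g)=\mathbb E_{uv}\,g_{v,\pi_{uv}(o(u))}\le\bar g+\varepsilon/2+\varepsilon/2.\qquad\square$$

**Proof of Proposition 4.** We use a standard martingale argument, as in the local repetition lemma of Feige et al. (2017). Start with a system from Proposition 3 for the parameter $\varepsilon/2$, and let $L=\lceil4q^2/\varepsilon^2\rceil$. The new slots are the pairs $(z,i)\in[q]^L\times[N]$, in lexicographic order.

Create one new group for each old group $(E_1,\dots,E_q)$, each $z\in[q]^L$, and each $t\in\{0,\dots,L-1\}$. Write $\nu=z_1\cdots z_t$. Option $o$ of the new group lists, $q^{t+1}$ times each, the pairs $(z',i)$ in which $z'$ begins with the word $\nu o$ and $i$ runs through $E_o$. All options have length $q^Ld$, and the new system is ordered. If a set $T$ shows that the old system is $(\varepsilon/2)$-good, then $[q]^L\times T$ does so for the new system.

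Suppose the old system is $(\varepsilon/2)$-bad, and let $g$ be a function from the new slots to $[0,1]$. For a word $\nu$, let $g_\nu(i)$ be the mean of $g(z',i)$ over all $z'$ beginning with $\nu$. The average of $g$ over option $o$ of the group above is $g_{\nu o}(E_o)$.

For a fixed list $E$ and uniformly random $z$, the numbers $g_{z_1\cdots z_t}(E)$, for $0\le t\le L$, form a martingale in $[0,1]$. Its expected squared increments sum to at most 1. Hence, for uniformly random $z$ and $t$ and for each fixed $o$,
$$\mathbb E\big(g_{\nu o}(E_o)-g_\nu(E_o)\big)^2\le q/L .$$
Summing over $o$ and applying the Cauchy–Schwarz inequality gives
$$\mathbb E\max_o|g_{\nu o}(E_o)-g_\nu(E_o)|\le q/\sqrt L\le\varepsilon/2 .$$
Averaging over the old groups, we obtain
$$\operatorname{val}_{\rm new}(g)\le\mathbb E\operatorname{val}_{\rm old}(g_\nu)+\varepsilon/2\le\mathbb E\,\overline{g_\nu}+\varepsilon=\bar g+\varepsilon.\qquad\square$$

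## A.4. The Encoding by Parabolas

**Proof of Proposition 5.** For $j=0,\dots,k$ we construct a set $F_j$ of flags of types at most $j$ and an indexed family of $N^j$ points, called *sites*. Each flag is *attached* to one site. For $I\subseteq F_j$, let $w(I)$ be its weight, and let $Z(I)$ be the set of sites to which its members are attached. With $W_j=GdN^{j-1}$, we maintain three properties:

- **(A)** If $a$ is attached to $z$, then $z\in R_a$ and $p_a$ is strictly to the left of $z$.
- **(B)** If the system is $\varepsilon$-good, then $F_j$ has a stackable subset of weight at least $j(1-\varepsilon)^jW_j$.
- **(C)** If the system is $\varepsilon$-bad, then every independent $I\subseteq F_j$ satisfies $w(I)\le\frac{Gd}{N}|Z(I)|+j\varepsilon W_j$.

For $j=k$ these imply the proposition, because $|Z(I)|\le N^k$. For $j=0$, take no flags and one site at the origin. Now suppose that stage $j-1$ has been built. Call its flags and sites *old*, and write $\sigma=\sigma_j$ and $\kappa=\kappa_j$.

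*Step 1: copies.* Let $\psi(x,y)=\sigma y+\frac12\kappa x^2+Kx$. By (A), we can choose $K$ so large that
$$\psi(p_a)<\psi(z)\quad\text{whenever an old flag } a\text{ is attached to } z. \tag{4}$$
The maps
$$\Phi_t(x,y)=\big(x+t,\ y-\sigma(\kappa xt+\tfrac12\kappa t^2+Kt)\big)$$
satisfy $\psi\circ\Phi_t=\psi$ and $\Phi_t\circ\Phi_{t'}=\Phi_{t+t'}$. For an old flag $a$ of type $i$,
$$h_a(\Phi_t(x,y))=h_a(x,y)+(\kappa_i-\sigma_i\sigma\kappa)\big(xt+\tfrac12t^2\big)+(\beta_a-\sigma_i\sigma K)t .$$
This identity shows that $\Phi_t$ maps flags of type $i$ to flags of type $i$. By (1), the coefficient of $t^2$ is positive. Hence, for a large $\ell$,
$$h_a(\Phi_t(P))>0\qquad\text{for } |t|\ge\ell, \tag{5}$$
whenever $a$ is an old flag and $P$ is an old site or the point of an old flag.

For each slot $i\in[N]$, put the copy $\Phi_{i\ell}(F_{j-1})$ into $F_j$. By (5), the points of each copy lie outside the closures of the regions of every other copy.

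*Step 2: sites.* For an old site $z$, let $z'=z+(\eta^2,-\sigma\eta)$. Then $\psi(z')-\psi(z)=-\eta+O(\eta^2)$. Choose $\eta>0$ so small that, for every old $z$, we have $\psi(z')<\psi(z)$ and $z'$ still lies in the regions of all flags attached to $z$.

The new site indexed by $(z,i)$ is $\Phi_{i\ell}(z')$. Attach to it the flags of copy $i$ whose originals are attached to $z$. These flags satisfy (A).

*Step 3: flags of type $j$.* For a group $\Gamma=(E_1,\dots,E_q)$, define the affine functions
$$\lambda_{\Gamma,o}(t)=\sum_{o'<o}\big(\max E_{o'}+\tfrac12-t\big),\qquad o\in[q].$$
If $i\in E_o$, then $\max E_{o'}+\frac12-i$ is negative for $o'<o$ and positive for $o'\ge o$, because the system is ordered. Therefore
$$\lambda_{\Gamma,o}(i)<\lambda_{\Gamma,o'}(i)\qquad\text{for } i\in E_o\text{ and } o'\ne o. \tag{6}$$

Number the pairs $(z,\Gamma)$ of an old site and a group by consecutive integers $\nu(z,\Gamma)$, and let $x_z$ be the abscissa of $z$. For each such pair and each option $E_o$ of $\Gamma$, repeat the list $E_o$ exactly $\kappa$ times, and number the resulting entries $e=1,\dots,\kappa d$. If entry $e$ is the slot $i$, create a *new* flag with
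$$h(x,y)=\psi(x,y)-\psi(z)-\delta\,\nu(z,\Gamma)-\delta^2\lambda_{\Gamma,o}\Big(\frac{x-x_z}{\ell}\Big)-\delta^3e .$$
Its point is the zero of $h$ with abscissa $x_z+i\ell$, and it is attached to the site $(z,i)$. The flags created for one triple $(z,\Gamma,o)$ have total weight $d$.

As $\delta\to0$, the function $h$ tends to $\psi-\psi(z)$ and the point tends to $\Phi_{i\ell}(z)$. So, for small $\delta>0$, the following hold.

1. The new flags satisfy (A), by Step 2.
2. Each new flag conflicts with every copied flag attached to the same site, by (4) and property (A) at stage $j-1$.
3. The point of a new flag with slot $i$ lies outside the closures of all regions in the copies $i'\ne i$, by (5).

For new flags $a$ and $b$, subtracting $h_b(p_b)=0$ from $h_a(p_b)$ gives
$$h_a(p_b)=[\psi(z_b)-\psi(z_a)]+\delta[\nu_b-\nu_a]+\delta^2[\lambda_b-\lambda_a]+\delta^3[e_b-e_a]. \tag{7}$$
Here the subscripts refer to the data defining the two flags, and both $\lambda$ terms are evaluated at the abscissa of $p_b$. No bracket depends on $\delta$. We take $\delta$ so small that, in addition, every expression (7) has the sign of its first nonzero bracket. By (6), we then have:

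4. New flags with the same $(z,\Gamma)$ and different options conflict.

This completes the construction of $F_j$ and the proof of (A).

*Proof of (B).* Let $T$ be a set of at most $\varepsilon N$ slots containing an option of every group. First list the stackable sets of the copies $i\notin T$, one copy after another. Then, for each pair $(z,\Gamma)$, take all new flags of one option contained in $T$. Append these flags in increasing lexicographic order of $(\psi(z),\nu,e)$.

This list shows that the chosen set is stackable. Pairs of copied flags are handled by induction and Step 1. A copied flag followed by a new flag is handled by item 3. Pairs of new flags are handled by (7), whose third bracket vanishes when the two flags share $(z,\Gamma)$. The total weight is at least
$$(1-\varepsilon)N\,(j-1)(1-\varepsilon)^{j-1}W_{j-1}+W_j\ \ge\ j(1-\varepsilon)^jW_j .$$

*Proof of (C).* Split an independent set $I$ into its parts $I_1,\dots,I_N$ in the copies and its set $I'$ of new flags. By item 2, the sets $Z(I_1),\dots,Z(I_N),Z(I')$ are pairwise disjoint.

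For an old site $z$, let $T_z=\{i:(z,i)\in Z(I')\}$. By item 4, $I'$ uses at most one option for each pair $(z,\Gamma)$. The members of $I'$ created for $z$ thus weigh at most
$$Gd\operatorname{val}(\mathbf 1_{T_z})\le Gd\,\big(|T_z|/N+\varepsilon\big).$$
Summing over the $N^{j-1}$ old sites gives $w(I')\le\frac{Gd}{N}|Z(I')|+\varepsilon W_j$. By induction, $w(I_i)\le\frac{Gd}{N}|Z(I_i)|+(j-1)\varepsilon W_{j-1}$ for each $i$. Adding these inequalities proves (C).

There are $k$ stages, each with four parameter choices. By §A.1, all data are tame and the construction takes polynomial time. □

## A.5. Disks and Visible Border

**Proof of Proposition 6.** Let $a$ have sign $\sigma$, curvature $\kappa=1/r$, and point $p_a=(x_a,y_a)$. With $m=\kappa x_a+\beta_a$, we have
$$h_a(x,y)=\sigma(y-y_a)+m(x-x_a)+\tfrac12\kappa(x-x_a)^2 .$$
For a parameter $\theta>0$ common to all flags, put
$$\hat p_a=(\theta x_a,\theta^2y_a),\qquad u_a=\frac{\big(4\theta m,\ \sigma(4-\theta^2m^2)\big)}{4+\theta^2m^2},\qquad c_a=\hat p_a-ru_a .$$
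The vector $u_a$ has length 1. Let $D_a$ be the disk with center $c_a$ and radius $r$. Then
$$\|\hat p_b-c_a\|^2-r^2=\|\hat p_b-\hat p_a\|^2+2r\langle\hat p_b-\hat p_a,u_a\rangle=2r\theta^2h_a(p_b)+O(\theta^4).$$
After multiplication by $4+\theta^2m^2$, this expression is a polynomial in $\theta$ with tame coefficients. So, for a small tame $\theta$, it has the sign of $h_a(p_b)$ whenever $h_a(p_b)\ne0$. It is then a nonzero tame number. Dividing it by $\|\hat p_b-c_a\|+r$ bounds the distance from $\hat p_b$ to the border of $D_a$ from below by an inverse polynomial. □

**Proof of Proposition 7.** The set $Q$ consists of curved rows swept one after another, as in Theorem 3 of Nivasch et al. (2014). The main task here is to bound the contribution outside $J$ for every ordering.

Let $\alpha=\tau/5$ and $R=100/(\alpha^2\rho)$, which is an integer. Define
$$Q=\Big\{\big(x,\ \alpha(y-x^2)\big):\ x\in\{i/R^8:i\in[R^8]\},\ y\in\{j/R^6:j\in[R^6]\}\Big\}.$$
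Points with the same $y$ form a *row*. There are $R^{14}$ points, and the bounds on the diameter, norms, and coordinates are immediate. For the point $v$ with parameters $(x,y)$,
$$\langle v,(\alpha t,1)\rangle=\alpha\big(y+t^2/4-(x-t/2)^2\big). \tag{8}$$

*Inside $J$.* Order the points by increasing $y$, and within a row by increasing $x$. If $2x<t<2x+2R^{-3}$, then (8) is larger at $v$ than at every earlier point. Since $0<\alpha t<\tau\le1$, the corresponding directions lie in $J$ and have measure at least $\alpha R^{-3}$. Thus $\Lambda\ge\alpha R^{11}\ge1$.

*Outside $J$.* Fix any ordering. We cover the pairs $(v,u)$ with $u=(u_1,u_2)\in A(v)\setminus J$ by three cases. Let $x$ be the abscissa of $v$, and put $\beta=4/(\alpha R^4)<1$.

Case 1: $u$ is within angle $\beta$ of an endpoint of $A(v)$. These pairs contribute at most $2\beta R^{14}=8R^{10}/\alpha$.

Case 2: $|u_1-2\alpha xu_2|<2R^{-2}$, so that $u$ is almost normal to the row at $v$. Then $|u_1|\le3\alpha$ and $|u_2|\ge4/5$. Since $\arcsin(3\alpha)<\tau$ and $u\notin J$, we must have $u_2<0$. Hence $u$ is a positive multiple of $-(\alpha t,1)$ for some $t$, and the case hypothesis gives
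$$|x-t/2|<\omega:=2/(\alpha R^2).$$
For each $v$, such directions have measure at most $4\alpha\omega=8R^{-2}$.

Let $x'$ be the abscissa of the earliest point in the row of $v$. Since $u\in A(v)$, formula (8) gives $|x'-t/2|\le|x-t/2|$, and so $|x-x'|<2\omega$. Hence at most $4\omega R^8+1\le9R^6/\alpha$ points of each of the $R^6$ rows occur in this case. The total contribution is at most $72R^{10}/\alpha$.

Case 3: neither of the above holds. We claim that $\langle v-v',u\rangle\ge R^{-10}$ for every earlier point $v'$.

Suppose first that $\|v-v'\|\ge\alpha/(2R^6)$. The half circle on which $\langle v-v',\cdot\rangle$ is positive contains $A(v)$, so $u$ is at angle at least $\beta$ from its ends. Therefore
$$\langle v-v',u\rangle\ge\frac{\alpha}{2R^6}\sin\beta\ge\frac{\alpha\beta}{4R^6}=R^{-10}.$$

Suppose now that $\|v-v'\|<\alpha/(2R^6)$, and let $x'$ be the abscissa of $v'$. If the two points were in different rows, their ordinates would differ by at least $\alpha R^{-6}-2\alpha|x-x'|>\alpha/(2R^6)$. So they are in the same row. Since their inner product $\langle v-v',u\rangle$ is positive,
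$$\langle v-v',u\rangle=|x-x'|\,|u_1-\alpha(x+x')u_2|\ge R^{-8}\big(2R^{-2}-\alpha|x-x'|\big)\ge R^{-10}.$$

This proves the claim. For a fixed $u$, the points occurring in Case 3 therefore have projections on $u$ that are at least $R^{-10}$ apart. As $Q$ has diameter less than 2, there are at most $3R^{10}$ such points. Integrating over $u$ bounds the contribution of this case by $19R^{10}$.

The three cases total at most $100R^{10}/\alpha=\rho\alpha R^{11}\le\rho\Lambda$. □

**Proof of Proposition 8.** Apply Proposition 6, decreasing $\mu$ so that $1/\mu$ is an integer. Let $c_a$ and $r_a$ be the center and radius of $D_a$, and let $O_a$ be the rotation taking $(0,1)$ to $(\hat p_a-c_a)/r_a$. Apply Proposition 7 with $\tau=\mu/2$ and $\rho=\varepsilon/(2|F|)$. Put
$$\xi=\min\Big\{\frac{\mu}{20},\ \frac{\rho\,r_{\min}}{4|Q|^2}\Big\},$$
where $r_{\min}$ is the smallest prescribed radius.

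The *cluster* of $a$ consists of the disks of radius $r_a$ centered at $c_a+\xi O_av$, for $v\in Q$. There are $n=|F||Q|$ disks in all. To make them distinct, translate each cluster in turn horizontally by a multiple of $\xi/n^2$ in $[0,\xi]$. At most $n^2$ of these $n^2+1$ choices create a coincidence. All centers are tame, and those in cluster $a$ are within $3\xi$ of $c_a$.

Call a border point of a disk in cluster $a$ a *window point* if its outer normal lies in $O_aJ$. Such a point is within $\tau+3\xi$ of $\hat p_a$. Because $\tau+6\xi<\mu$, Proposition 6 yields:

(∗) If $h_a(p_b)<0$, every disk of cluster $a$ contains every window point of cluster $b$. If $h_a(p_b)>0$, no disk of cluster $a$ contains any of them.

*One cluster.* The disks of cluster $a$ all contain $c_a$. Every physically realizable drawing therefore orders them linearly, and reading from the top gives an ordering of $Q$. The border point of disk $v$ with normal $O_au$ lies outside disk $v'$ exactly when
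$$\langle v-v',u\rangle\ge-\frac{\xi\|v-v'\|^2}{2r_a}.$$
So this point is uncovered within its cluster whenever $u\in A(v)$. If it is uncovered although $u\notin A(v)$, then for some $v'\ne v$,
$$-\frac{\xi}{r_a}\le\Big\langle\frac{v-v'}{\|v-v'\|},u\Big\rangle\le0 .$$
Summed over all pairs $v,v'$, these exceptional directions have measure at most $|Q|^2\pi\xi/r_a\le\rho\le\rho\Lambda$. Proposition 7 now gives three facts:

- On its own and suitably ordered, the cluster shows window points of total length at least $\Lambda r_a$.
- In every drawing, it shows length at most $(1+2\rho)\Lambda r_a$.
- If none of its window points is visible, it shows length at most $2\rho\Lambda r_a$.

*All clusters.* Given a stackable subset of $F$, place its clusters from the top in the order of its list, each in its best internal order. Put the other clusters at the bottom. By (∗), no window point of a selected cluster is covered by a higher cluster. Since $r_a$ is the weight of $a$, we get $\mathrm{OPT}_{\rm st}\ge\Lambda w_{\rm st}$.

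Conversely, take any physically realizable drawing, and let $I$ be the set of flags whose clusters show a window point. If two members of $I$ conflicted, (∗) would give two disks, each containing a visible border point of the other. This is impossible, so $I$ is independent. The visible length is therefore at most
$$\Lambda w_{\rm ind}+2\rho\Lambda|F|=\Lambda(w_{\rm ind}+\varepsilon).$$

*Computing $\Lambda'$.* Consider the unit disks centered at the points of $\xi Q$. The three facts above apply to them, and their window points lie on their upper halves. By Proposition 2, the largest weight of an independent subset of their upper class therefore lies in $[\Lambda,(1+2\rho)\Lambda]$. By Proposition 1, we can compute a rational upper estimate $\Lambda'$ of this weight with additive error at most $\varepsilon$. Since $2\rho\le\varepsilon$ and $\Lambda\ge1$, we have $\Lambda\le\Lambda'\le(1+2\varepsilon)\Lambda$. □

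**Proof of Theorem 1(b).** Let $\varepsilon_0<1/2$ be the reciprocal of a positive integer. Apply Propositions 4, 5, and 8 with parameter $\varepsilon_0$, and set
$$B=\big(1+(k+2)\varepsilon_0\big)\Lambda'W .$$
If the selection system is $\varepsilon_0$-bad, then, since $W\ge1$,
$$\mathrm{OPT}_{\rm ph}\le\big(1+(k+1)\varepsilon_0\big)\Lambda W<B .$$
If it is $\varepsilon_0$-good, then
$$\mathrm{OPT}_{\rm st}\ge k(1-\varepsilon_0)^k\Lambda W\ge\frac{k(1-\varepsilon_0)^k}{(1+2\varepsilon_0)\big(1+(k+2)\varepsilon_0\big)}\,B .$$
The coefficient of $B$ tends to $k=2s$ as $\varepsilon_0\to0$, so it exceeds $2s-\varepsilon$ for a small fixed $\varepsilon_0$.

Finally, $n\ge|F|\ge GdN$ and $q$ is a constant. The tame center coordinates thus have numerators and denominators bounded by a polynomial in $n$. Undoing the fixed scaling of §5 preserves this bound and the gap. □
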